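# Normalized Alignment Kernels for Trees in Strongly Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**SUMMARY** An alignment kernel sums \(e^{-\lambda\cdot\mathrm{cost}}\) over all the traces of an edit distance. For trees with \(n\) vertices, the standard algorithms take cubic time for Tai distance and quadratic time for Lu and the constrained distances. This paper shows that the normalized kernel can be computed deterministically, to any inverse polynomial error, in strongly subquadratic worst-case time. For Lu and the constrained distances the time is \(\tilde O(n^{3/2})\), and the exponent is optimal for general costs. For Tai distance it is \(\tilde O(n^{7/4})\) when leaves have their own labels and unary chains are not very long. The same bound holds for all trees after a modification of the kernel that preserves both positive definiteness and the underlying distance. These results rest on a separation theorem, which shows that positive definiteness confines the relevant traces to a narrow band.

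**key words:** edit distance, kernel, tree, computational complexity

## 1. Introduction

Edit distances are a standard means of comparing trees, but kernel methods cannot use them directly, since \(e^{-\lambda d}\) need not be positive definite. Shin ([1]), building on mapping kernels ([2], [3]), replaced the minimum over traces by a soft minimum. He proved that the resulting *alignment kernels* are positive definite for Tai, Lu and the constrained distances. In his experiments, all three compared favorably with the benchmark tree kernels, and Tai kernel ranked first. However, it takes \(O(n^3)\) time, against \(O(n^2)\) for the other two, and he recommended the constrained kernel instead.

This cost may appear to be inherited from the distances. Levenshtein distance needs nearly quadratic time under the Strong Exponential Time Hypothesis (SETH) ([4]), and weighted Tai distance is equivalent to all-pairs shortest paths ([5], [6]). Fast approximations of Tai distance exist (see [7]), but they estimate a minimum and do not yield the kernel value. For sequences, one can gain speed by imposing a band on the alignments ([8]) or by passing to edit distance with moves ([9]), but both methods replace the kernel with another one. We know of no subquadratic algorithm with an error guarantee for any of Shin's tree kernels.

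Our starting point is that the classifier in [1] receives only the normalized value

\[
\hat K(x,y)=\frac{K(x,y)}{\sqrt{K(x,x)K(y,y)}} .
\]

To see why this helps, take two paths with \(a\) and \(b\) vertices, and give every trace weight one. Then

\[
\hat K=\frac{(a+b)!}{\sqrt{(2a)!\,(2b)!}},\tag{1}
\]

which is negligible once \(|a-b|\) greatly exceeds \(\sqrt{a+b}\). If the same decay holds for arbitrary labeled trees and for their parts, then most of the dynamic programming table can be discarded.

The first contribution of this paper is a separation theorem that establishes this decay (Theorem 1). It makes no assumption on the distribution of the inputs or on the distance between them.

The second contribution consists of the following algorithms. Here \(\tilde O\) hides powers of \(\log(n/\varepsilon)\), where \(\varepsilon\) is the additive error in \(\hat K\).

| Kernel and inputs | Exact ([1]) | This paper |
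|---|---|---|
| Lu and constrained, all trees | \(O(n^2)\) | \(\tilde O(n^{3/2})\), optimal |
| Tai, leaves have their own labels | \(O(n^3)\) | \(\tilde O(n^2)\) |
| The same, with unary chains of length \(O(n^{1/4})\) | \(O(n^3)\) | \(\tilde O(n^{7/4})\) |
| Padded Tai kernel (Sect. 4.4), all trees | \(O(n^3)\) | \(\tilde O(n^{7/4})\) |

The middle two rows concern Shin's unmodified kernel with a fixed alphabet and fixed parameters. Parse trees are a typical input. With fast matrix multiplication, the exponent \(7/4\) falls below \(1.6\).

Several ingredients have earlier sources. Banded dynamic programming goes back to [10], and Akmal and Jin ([11]) use it for trees at small distance. The proof of Theorem 1 combines a Chernoff-type exponential weight with the near commutation of insertion and deletion, whose exact form underlies differential posets ([12]). Our algorithm for Tai kernel uses heavy paths ([13]), matrices indexed by intervals ([14]), and divide and conquer along a path ([6]).

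## 2. Notations

Trees are rooted and ordered, with labels in \(\Sigma\). The inputs \(x,y\) have at most \(n\ge2\) vertices, and \(0<\varepsilon\le1/2\). We write \(u'\prec u\) if \(u'\) is a proper descendant of \(u\). The *closure* of a vertex set consists of its elements and their nearest common ancestors, and is itself an ordered tree.

We use the following classes of one-to-one partial mappings from \(x\) to \(y\) ([1]).

- **Tai:** the ancestor order and the left-to-right order are preserved in both directions.
- **Lu:** the mapping extends to an isomorphism between the closures of its domain and image.
- **Constrained:** the mapping is a Tai trace, and for any three pairwise incomparable vertices it preserves which of their pairwise nearest common ancestors coincide.

The cost \(\gamma\) is a metric on \(\Sigma\cup\{\bullet\}\), where \(\bullet\) is the null label. Writing vertices for their labels, put

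\[
\kappa(u,v)=e^{\lambda(\gamma(u,\bullet)+\gamma(\bullet,v)-\gamma(u,v))}\ge1,\qquad
Z(x,y)=\sum_\tau\prod_{(u,v)\in\tau}\kappa(u,v).
\]

The sum ranges over one class of traces, and the product is the *weight* of \(\tau\). The alignment kernel is \(K(x,y)=\phi(x)\phi(y)Z(x,y)\) with \(\phi(x)=\prod_{u\in x}e^{-\lambda\gamma(u,\bullet)}\). Hence \(\hat K\) is also the normalization of \(Z\). If \(\kappa\) is positive definite, so is \(Z\) ([1]).

Consider the condition

**(P)** \(e^{-\lambda\gamma}\) is positive definite on \(\Sigma\cup\{\bullet\}\).

It holds for every \(\lambda>0\) for the unit cost and for \(\ell_1\) and \(\ell_2\) costs. Since \(\kappa(\cdot,\bullet)=1\), taking a Schur complement shows that (P) holds if and only if \(\kappa-1\) is positive definite on \(\Sigma\).

An arithmetic operation and an evaluation of \(\kappa\) each take unit time. A set of traces from \(x\) to \(y\) is *\(\delta\)-negligible* if its total weight is at most \(\delta\sqrt{Z(x,x)Z(y,y)}\).

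**Lemma 1:** Let \(\kappa\) be nonnegative and positive definite. If each of \(Z(x,y)\), \(Z(x,x)\) and \(Z(y,y)\) is computed with an \(\varepsilon/2\)-negligible set omitted, the normalized result is within \(\varepsilon\) of \(\hat K(x,y)\).

**Proof.** The result lies between \(\hat K-\varepsilon/2\) and \(\hat K/(1-\varepsilon/2)\), and \(\hat K\le1\). □

## 3. Patterns and Separation

### 3.1 Patterns and Their Extensions

**Definition 1:** A *pattern* is a possibly empty unlabeled ordered tree in which some vertices are *marks* and every other vertex has at least two children. Each mark is either *rigid* or *free*.

For disjoint vertex sets \(R,S\) of a tree \(X\), let \(X[R,S]\) be the closure of \(R\cup S\) with rigid marks \(R\) and free marks \(S\). For a set \(B\) of marks of a pattern \(W\), let \(W-B\) be the pattern on the closure of the other marks. We identify isomorphic patterns. The isomorphism is unique, so this also identifies their marks.

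**Definition 2:** An *extension* of \(P\) is a pair \((W,B)\) such that \(B\) is a set of free marks of \(W\) and \(W-B=P\). A free mark \(r\) of \(P\) is *forced* in \((W,B)\) if, after the marks are given distinct names, \(W\) is the only pattern on these marks that has the two restrictions \(W-B\) and \(W-r\).

**Lemma 2:** There is an absolute constant \(C_0\) such that the following hold for every pattern \(P\) with \(m\) marks.

1. For \(0\le z\le1/(2C_0)\), the sum of \(z^{|B|}\) over all extensions of \(P\) is at most \(e^{2C_0(7m+1)z}\).
2. In any extension \((W,B)\), at most \(5|B|\) free marks of \(P\) are not forced.

**Proof.** The *sites* of \(P\) are of three kinds:

- the edge above each vertex, including a virtual edge above the root;
- the \(d+1\) *corners* before, between and after the \(d\) children of each vertex;
- the unmarked vertices.

The empty pattern has one site. There are at most \(7m+1\) sites.

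An extension assigns a *filling* to each site. An edge becomes a path, and its filling consists of the new vertices of the path and the subtrees hanging from them. A corner is filled with the new subtrees attached there. An unmarked vertex may receive a mark. Every mark of \(B\) lies in exactly one filling, and the fillings determine the extension.

A filling with \(b\) marks has at most \(2b\) vertices, so there are at most \(C_0^b\) such fillings. Each site therefore contributes a factor of at most \(\sum_b(C_0z)^b\le e^{2C_0z}\). This proves 1.

To each free mark \(r\) of \(P\), we associate a set \(N(r)\) of sites.

- If \(r\) has at least two children, \(N(r)\) is empty.
- If \(r\) has one child, \(N(r)\) consists of the edges above and below \(r\) and the two corners of \(r\).
- If \(r\) is a leaf whose parent \(p\) is unmarked and has two children, \(N(r)\) consists of \(p\), its three incident edges, its three corners and the corner of \(r\).
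- If \(r\) is any other leaf, \(N(r)\) consists of its edge, its corner and the two adjacent corners of its parent, if it has one.

When \(r\) is deleted from \(P\), the sites of a nonempty \(N(r)\) merge into one site. Every other site remains a site of \(P-r\), and its filling in any extension is unaffected by the deletion.

Suppose that the sites of \(N(r)\) are empty in \(W\), and let \(W'\) have the same two restrictions as \(W\). The merged site, if any, is empty in \(W'-r=W-r\). Hence the sites of \(N(r)\) are empty in \(W'\). All the other fillings can be read from \(W-r\), so \(W'=W\) and \(r\) is forced. At most \(|B|\) sites are nonempty, and each site belongs to at most five sets \(N(r)\). This proves 2. □

### 3.2 Framed Trees and the Separation Theorem

Fix \(\theta\in(0,1]\).

**Definition 3:** A *framed tree* is a possibly empty tree \(X\) with a vertex subset \(E_X\) and a finite set of *frames*. Each frame \(\rho\) has a *support* \(R_\rho\), which is a set of vertices, and a vector \(\xi_\rho\) in a common Euclidean space. Put \(d_\rho=|R_\rho\cap E_X|\). A *marking* is a pair \((\rho,S)\) with \(S\subseteq E_X\setminus R_\rho\). We define

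\[
f_X(P)=\sum_{(\rho,S):\,X[R_\rho,S]=P}\theta^{|S|/2}\xi_\rho,\qquad
Q(X,Y)=\sum_P\langle f_X(P),f_Y(P)\rangle .
\]

Thus \(Q\) sums over pairs of markings with the same pattern, and each pair of free marks has weight \(\theta\).

**Theorem 1:** Let \(N\ge1\), and assume the following.

**(A1)** Every support has at most \(N\) vertices, and \(\min\{|E_X|,|E_Y|\}\le N\).

**(A2)** For every \(h\in[0,1]\), there are vectors \(\eta_\rho\) such that, with \(s=1+h\), all frames \(\rho,\rho'\) of \(X\) or \(Y\) satisfy

\[
\langle\eta_\rho,\xi_{\rho'}\rangle=s^{d_{\rho'}}\langle\xi_\rho,\xi_{\rho'}\rangle,\qquad
|\langle\eta_\rho,\eta_{\rho'}\rangle|\le e^{Nh^2/\theta}s^{d_\rho+d_{\rho'}}\langle\xi_\rho,\xi_{\rho'}\rangle .
\]

Then, with \(\Delta=\big||E_X|-|E_Y|\big|\) and an absolute constant \(c>0\),

\[
Q(X,Y)\le\exp\!\left(-\frac{c\,\theta\Delta^2}{N+\Delta}\right)\sqrt{Q(X,X)Q(Y,Y)} .
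\]

Condition (A2) implies \(\langle\xi_\rho,\xi_{\rho'}\rangle\ge0\). Conversely, if these inner products are nonnegative and vanish for \(d_\rho\ne d_{\rho'}\), then (A2) holds with \(\eta_\rho=s^{d_\rho}\xi_\rho\).

**Proof.** Let \(a=|E_X|\le b=|E_Y|\) and \(t=\sqrt\theta\). We may assume \(\Delta>0\). For a small \(h>0\) and every pattern \(W\), define

\[
F(W)=\sum_B(h/t)^{|B|}\sum_{(\rho,S):\,X[R_\rho,S]=W-B}(st)^{|S|}\eta_\rho ,
\]

where \(B\) ranges over the sets of free marks of \(W\).

*Step 1: the pairing with \(f_Y\).* We claim that

\[
\sum_W\langle F(W),f_Y(W)\rangle=s^b\,Q(X,Y).\tag{2}
\]

Write a marking of \(Y\) on the left as \((\rho',S'\sqcup B)\). Then \((\rho',S')\) has the same pattern as \((\rho,S)\), and \(B\) is an arbitrary subset of \(E_Y\setminus(R_{\rho'}\cup S')\). By (A2), the corresponding term is

\[
h^{|B|}s^{|S'|+d_{\rho'}}\theta^{|S'|}\langle\xi_\rho,\xi_{\rho'}\rangle .
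\]

The sum of \(h^{|B|}\) is \(s^{b-d_{\rho'}-|S'|}\), which gives (2).

*Step 2: removal of forced marks.* A *configuration* consists of a pattern \(W\), two sets \(B_1,B_2\) of its free marks, and two markings \((\rho_i,S_i)\) of \(X\) with patterns \(W-B_i\). Give it the weight

\[
\langle\xi_{\rho_1},\xi_{\rho_2}\rangle\prod_{i=1}^2s^{d_{\rho_i}+|S_i|}\,t^{|S_i|}(h/t)^{|B_i|}\ \ge0 .
\]

If \(\mathcal T\) is the total weight, (A2) gives \(\sum_W\|F(W)\|^2\le e^{Nh^2/\theta}\mathcal T\).

A mark \(r\in B_2\setminus B_1\) corresponds to a vertex of \(S_1\). If it is forced in \((W,B_1)\), delete it from \(W\), \(B_2\) and \(S_1\). The result is a configuration whose weight is the old weight divided by \(sh\). We also allow this operation with the indices exchanged. Repeating the operations in some fixed manner, we reach an *irreducible* configuration. Irreducibility depends only on \((W,B_1,B_2)\) and is symmetric in the indices.

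Let \(A_i\) be the set of vertices removed from \(S_i\). We claim that the irreducible configuration and \(A_1,A_2\) determine the original one.

Suppose that two configurations yield the same data. Name their surviving marks alike, and name each removed mark by its index \(i\) and its vertex in \(A_i\). In both configurations, restore the marks in the reverse of the order used for the first. Assume that the two patterns agree just before \(r\in A_i\) is restored. Afterwards they agree on omitting \(r\). They also agree on omitting the current \(B_i\), since both then give the pattern of the same vertices of \(X\). As \(r\) was forced, they agree. The claim follows by induction.

For a given irreducible configuration, the sum of \((sh)^{|A_i|}\) is at most \((1+sh)^{a-d_{\rho_i}-|S_i|}\). Since \(s\le1+sh\),

\[
\mathcal T\le(1+sh)^{2a}\sum_{\text{irreducible }(W,B_1,B_2)}(h/t)^{|B_1|+|B_2|}\,\langle f_X(W-B_1),f_X(W-B_2)\rangle .
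\]

*Step 3: the irreducible sum.* By \(2\langle v,v'\rangle\le\|v\|^2+\|v'\|^2\) and symmetry, the last sum is at most

\[
\sum_{\text{irreducible }(W,B_1,B_2)}(h^2/\theta)^{|B_1|}\,\|f_X(W-B_1)\|^2 .
\]

Each element of \(B_2\) either belongs to \(B_1\) or is not forced in \((W,B_1)\). By part 2 of Lemma 2, there are at most \(64^{|B_1|}\) choices of \(B_2\). A pattern with \(f_X(P)\ne0\) has at most \(2N\) marks. Hence, if \(64h^2/\theta\le1/(2C_0)\), part 1 of Lemma 2 bounds the sum by \(e^{O(Nh^2/\theta)}Q(X,X)\).

*Step 4: the choice of \(h\).* Apply the Cauchy–Schwarz inequality to (2). Since \(1+sh\le se^{h^2}\), \(a\le N\) and \(s\ge e^{h/2}\), there is an absolute constant \(C_1\) with

\[
Q(X,Y)\le e^{-h\Delta/2+C_1Nh^2/\theta}\sqrt{Q(X,X)Q(Y,Y)} .
\]

Take \(h=\theta\Delta/(4C_1(N+\Delta))\). This meets the requirement of Step 3 when \(C_1\) is large enough, and gives the assertion with \(c=1/(16C_1)\). □

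### 3.3 Examples

(1) Let \(X\) and \(Y\) be paths, with all their vertices in \(E_X\) and \(E_Y\). Take \(\theta=1\) and a single frame with empty support. The normalization of \(Q\) is then (1), so the scale \(\sqrt N\) in Theorem 1 is sharp.

(2) The forests that Tai traces compare do not satisfy the analogue of Lemma 2. Above \(m\) siblings, a single new vertex can be inserted in \(\Theta(m^2)\) ways. For this reason, only leaves will serve as free marks for Tai kernel.

## 4. Normalized Alignment Kernels

### 4.1 Definitions and Main Theorems

**Theorem 2:** Assume (P). For Lu and the constrained distances, \(\hat K(x,y)\) can be computed deterministically within \(\varepsilon\) in time \(O(n^{3/2}\log^2n\,\sqrt{\log(n/\varepsilon)})\). The constant does not depend on \(\Sigma\), \(\gamma\) or \(\lambda\).

For Tai traces, we allow a general weight \(\kappa\). Let \(\chi_u\) be \(1\) if \(u\) is a leaf and \(0\) otherwise.

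**Definition 4:** The weight \(\kappa\) *separates leaves with margin* \(\theta\in(0,1]\) if there are Euclidean vectors \(\zeta_u\) and a linear map \(\Pi\) such that, for all vertices \(u,v\) of \(x\) or \(y\),

\[
\kappa(u,v)=\theta\chi_u\chi_v+\langle\zeta_u,\zeta_v\rangle,\qquad
\Pi\zeta_u=\chi_u\zeta_u,\qquad
\theta\,|\langle\Pi^*\zeta_u,\Pi^*\zeta_v\rangle|\le\langle\zeta_u,\zeta_v\rangle .
\]

**Theorem 3:** Suppose that \(\kappa\) separates leaves with margin \(\theta\), and that at most \(k\) vertices of either tree have the same set of leaves in their subtrees. For Tai traces, \(\hat K(x,y)\) can be computed deterministically within \(\varepsilon\) in time

\[
\tilde O\big(\theta^{-3}\big(n^{7/4}+\min\{kn^{3/2},n^2\}\big)\big).
\]

With fast matrix multiplication of exponent \(\omega\), the exponent \(7/4\) can be replaced by \(1+\omega/4+o(1)\).

Unless fast matrix multiplication is used, both algorithms only add and multiply nonnegative weights before the final normalization.

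### 4.2 Proof of Theorem 2

We first reduce the constrained case to Lu's. Give every vertex a single *new* child, which takes over its former children, and put \(\kappa=0\) on all pairs involving a new vertex.

The nearest common ancestor of incomparable old vertices is now new. The closure of a set of old vertices therefore consists of the forest that they induce and, for each group of siblings or roots in that forest, a tree of new vertices joining the group. Such a tree is determined by the shapes of its triples of leaves. Thus the Lu traces between old vertices are exactly the constrained traces. In Lu's case we leave the trees unchanged and call every vertex old.

Let \(\pi(u)\) be the number of old vertices before \(u\) in preorder.

**Lemma 3:** The traces whose isomorphism of closures sends \(u\) to \(v\) form an \(\exp(-c(\pi(u)-\pi(v))^2/(3n))\)-negligible set.

**Proof.** Make \(x\) a framed tree \(X\) with \(\theta=1\). Let \(E_X\) be the set of old vertices before \(u\). A frame is a set consisting of \(u\) and some old vertices, and is its own support. Define \(Y\) from \(v\) in the same way.

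Assign vectors to the vertices of both trees, in three mutually orthogonal subspaces:

- the vertices of \(E_X\) and \(E_Y\) receive vectors with Gram matrix \(\kappa-1\);
- \(u\) and \(v\) receive the same unit vector;
- the later old vertices receive vectors with Gram matrix \(\kappa\).

The vector of a frame is the tensor product, in preorder, of the vectors of its vertices. Tensors of different lengths are orthogonal. All the inner products are nonnegative, and they vanish unless \(d_\rho=d_{\rho'}\). Hence Theorem 1 applies with \(N=n+1\), and \(N+\Delta\le3n\).

Expand \(\kappa=1+(\kappa-1)\) for each pair that precedes \((u,v)\). This shows that \(Q(X,Y)\) is the total weight of the Lu traces containing \((u,v)\), with the factor \(\kappa(u,v)\) left out.

A trace in the statement either contains \((u,v)\) or remains a Lu trace when \((u,v)\) is added. These traces therefore have total weight at most \((1+\kappa(u,v))Q(X,Y)\). On the other hand, keeping or deleting the pair \((u,u)\) gives

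\[
(1+\kappa(u,u))\,Q(X,X)\le Z(x,x),
\]

and likewise for \(y\). Finally, \((1+\kappa(u,v))^2\le(1+\kappa(u,u))(1+\kappa(v,v))\) by positive definiteness. Theorem 1 completes the proof. □

The preorder number of \(u\) is within one of \(\pi(u)\) in Lu's case and of \(2\pi(u)\) in the constrained case. Call \((u,v)\) *close* if the preorder numbers differ by at most \(H=\lceil C\sqrt{n\log(n/\varepsilon)}\rceil\), where \(C\) is a large constant. By Lemma 3, the traces whose isomorphism of closures contains a pair that is not close form an \(\varepsilon/2\)-negligible set.

We sum the remaining traces exactly. Let \(J(u,v)\) be the weight of those whose closures have roots \(u\) and \(v\), and put

\[
T(u,v)=\sum_{u'\preceq u,\ v'\preceq v}J(u',v').
\]

Consider sequences of pairs of children of \(u\) and \(v\) that increase strictly in both coordinates, each weighted by the product of its values of \(T\). Let \(F_1\) be the total weight of those of length one, and \(F_2\) that of the longer ones. For a close pair,

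\[
J(u,v)=\kappa(u,v)(1+F_1+F_2)+F_2,
\]

and otherwise \(J(u,v)=0\). The required sum is one plus the value of \(T\) at the roots.

We process the \(O(nH)\) close pairs from the bottom up. Each value of \(T\) is a sum over a rectangle of preorder numbers. A two-dimensional segment tree supports these queries, and insertions of values of \(J\), with \(O(\log^2n)\) additions each.

A pair of children can contribute only if the preorder intervals of their subtrees are within distance \(H\). For a given \((u,v)\), at most \(\deg u+\deg v\) pairs of these intervals intersect, which gives \(O(nH)\) pairs in total. In every other contributing pair, one interval starts at most \(H\) positions after the other ends. There are again \(O(nH)\) such pairs in total.

A merging scan lists the contributing pairs. A row-by-row scan with a prefix-sum tree then computes \(F_1\) and \(F_2\) in \(O(\log n)\) time per pair. The total time is \(O(nH\log^2n)\), and Lemma 1 finishes the proof. □

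### 4.3 Proof of Theorem 3

A single band of width \(\sqrt n\), used as in [11], would give only quadratic time. We need a band at every scale.

**(1) Regular traces**

The *Euler word* of \(x\) has an opening and a closing token for each vertex. A *position* \(p\in\{0,\dots,2|x|\}\) is a gap in this word, and \(\ell_x(p)\) is the number of leaves that open before \(p\). A Tai trace matches tokens in an order-preserving way. We call \((p,q)\) a *cut* of the trace if a matched token lies before \(p\) exactly when its partner lies before \(q\).

**Lemma 4:** For \(p\le p'\) and \(q\le q'\), put

\[
N=p'-p+1,\qquad\Delta=\big|(\ell_x(p')-\ell_x(p))-(\ell_y(q')-\ell_y(q))\big| .
\]

The traces that have both \((p,q)\) and \((p',q')\) as cuts form an \(\exp(-c\theta\Delta^2/(N+\Delta))\)-negligible set.

**Proof.** Let \(X\) be the path formed by the tokens between \(p\) and \(p'\), which we call the *window*. Let \(E_X\) consist of the opening tokens of leaves in the window. A frame is a set \(U\) of vertices of \(x\) with at most \(N\) tokens in the window, and these tokens are its support. Define \(Y\) from \(q,q'\) in the same way, with the same \(N\).

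The *type* of \(U\) is its unlabeled Euler word, with two bars inserted at the ends of the window. Take orthonormal vectors indexed by the types. The vector \(\xi_U\) is the tensor product of the vector of its type and one factor for each \(u\in U\), in preorder. If \(u\) opens in the window, the factor is \(\zeta_u\). Otherwise, it is taken from a family with Gram matrix \(\kappa\).

Condition (A1) is clear. For (A2), obtain \(\eta_U\) by replacing each factor \(\zeta_u\) with \(\zeta'_u=\zeta_u+h\Pi^*\zeta_u\). Definition 4 gives \(\langle\zeta'_u,\zeta_v\rangle=s^{\chi_v}\langle\zeta_u,\zeta_v\rangle\) and

\[
|\langle\zeta'_u,\zeta'_v\rangle|\le(1+h\chi_u+h\chi_v+h^2/\theta)\langle\zeta_u,\zeta_v\rangle\le e^{h^2/\theta}s^{\chi_u+\chi_v}\langle\zeta_u,\zeta_v\rangle .
\]

At most \(N\) factors are replaced, so (A2) follows.

Regard the free marks of a marking \((U,S)\) as leaves. The two tokens of a leaf are adjacent. Hence the type of \(U\) and the pattern of the marking determine the Euler word of \(U\cup S\). Two markings with the same type and pattern thus specify a Tai trace, together with a choice of free pairs among its pairs of leaves that open in the windows. Their term in \(Q\) is the corresponding term obtained by expanding \(\kappa=\theta+\langle\zeta_u,\zeta_v\rangle\) on these pairs.

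All the terms are nonnegative and none occurs twice. Therefore \(Q(X,X)\le Z(x,x)\) and \(Q(Y,Y)\le Z(y,y)\). Moreover, every term of a trace that has the two cuts occurs in \(Q(X,Y)\). Theorem 1 completes the proof. □

For a large constant \(C\), put

\[
L=\lceil C\theta^{-1}\log(n/\varepsilon)\rceil,\qquad w(\sigma)=L\sqrt{\sigma+1},\qquad H=w(2n).
\]

A trace is *regular* if \(\Delta\le w(p'-p)\) for all its cuts \((p,q)\le(p',q')\). A violation implies \(\Delta^2/(N+\Delta)\ge L/2\). Summing Lemma 4 over the \(O(n^4)\) pairs of cuts shows that the irregular traces form an \(\varepsilon/2\)-negligible set. It therefore suffices to sum the weights of some set of traces that contains all the regular ones.

Let \(q(p)\) be the least \(q\) such that \((p,q)\) is a cut. We call \(j(p)=\ell_y(q(p))\) the *level* of the trace at \(p\). The function \(q(p)\) is nondecreasing, and \(q(0)=0\).

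**(2) An exact recursion**

Let the leaves in the subtree of \(v\) be those numbered \(\alpha(v)+1,\dots,\beta(v)\). We call \((\alpha(v),\beta(v))\) the *span* of \(v\). Let \(J(u,v)\) now denote the weight of the Tai traces between the subtrees of \(u\) and \(v\) that contain \((u,v)\).

We use matrices indexed from \(0\) to the number of leaves of \(y\). Their entries are polynomials in \(z\), subject to \(z^3=z^2\). Define

\[
B_u[j,j']=z\sum_{v:\ \alpha(v)\ge j,\ \beta(v)=j'}J(u,v),\qquad M_u=C_u+B_u,\tag{3}
\]

where \(C_u\) is the left-to-right product of \(M_{u'}\) over the children \(u'\) of \(u\). For a leaf, \(C_u\) is the identity.

A trace from the forest below \(u\) decomposes uniquely according to its topmost pairs \((u_1,v_1),\dots,(u_\nu,v_\nu)\), listed from left to right. By induction, \(C_u[j,j']\) sums \(z^\nu\) times the weight over the traces with \(j\le\alpha(v_1)\) and \(\beta(v_\nu)=j'\). The empty trace contributes to the diagonal.

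If \(\nu\ge2\), all the \(v_i\) are proper descendants of \(v\) exactly when their spans lie in that of \(v\). Separating the cases \(\nu=0\), \(\nu=1\) and \(\nu\ge2\), we obtain

\[
J(u,v)=\kappa(u,v)\Big(1+\sum_{u'\prec u,\ v'\prec v}J(u',v')+\sum_{j'\le\beta(v)}[z^2]\,C_u[\alpha(v),j']\Big).\tag{4}
\]

Finally, \(Z(x,y)\) is the sum of row \(0\) of \(M_{\mathrm{root}}\) at \(z=1\).

Decompose \(x\) into heavy paths by joining each vertex to a child with a largest subtree. Process the paths from the bottom up. Let \(u_1,\dots,u_m\) now denote one such path, starting at its leaf.

For \(i<m\), let \(G_i\) and \(D_i\) be the products of \(M_u\) over the left and the right siblings of \(u_i\), respectively. Let \(\sigma_i\) be one plus the total size of these sibling subtrees. Put \(G_m=D_m=\mathrm{Id}\) and \(\sigma_m=1\). Then \(C_{u_{i+1}}=G_i(C_{u_i}+B_{u_i})D_i\) for \(i<m\). For an interval \(I=[i,i']\), put

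\[
G_I=G_{i'}\cdots G_i,\qquad D_I=D_i\cdots D_{i'},\qquad\sigma_I=\sigma_i+\dots+\sigma_{i'} .
\]

The procedure \(\mathrm{Solve}(I,A)\) receives \(A=C_{u_{\min I}}\) and works as follows.

- If \(I=\{i\}\), compute \(J(u_i,\cdot)\) and \(B_{u_i}\) by (4) and (3), and return \(G_iB_{u_i}D_i\).
- Otherwise, halve \(I\) into a lower part \(I_1\) and an upper part \(I_2\). Compute
\[
O_1=\mathrm{Solve}(I_1,A),\qquad O_2=\mathrm{Solve}(I_2,\ G_{I_1}AD_{I_1}+O_1),
\]
and return \(G_{I_2}O_1D_{I_2}+O_2\).

By induction, the recurrence over \(I\) transforms \(A\) into \(G_IAD_I+\mathrm{Solve}(I,A)\). In particular,

\[
M_{u_m}=G_{[1,m]}D_{[1,m]}+\mathrm{Solve}([1,m],\mathrm{Id}).
\]

All products over siblings or intervals are formed along balanced binary trees.

**(3) Pruning**

Attach two positions of \(x\) to each matrix, one for the rows and one for the columns.

- For \(B_u\), \(M_u\) and products over siblings, take the ends of the tokens of the subtrees concerned.
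- For the argument of \(\mathrm{Solve}(I,\cdot)\), take the positions just inside the two tokens of \(u_{\min I}\).
- For its value, take the positions just inside those of \(u_{\max I+1}\), or just outside those of \(u_m\) if \(\max I=m\).
- For \(G_I\) and \(D_I\), take the ends of the left and the right token intervals between the subtree of \(u_{\min I}\) and the positions of the value.

Expand the output of the computation as a sum over traces. Whenever the term of a trace uses a matrix entry, the indices of the entry are the levels of that trace at the attached positions. Indeed, an index starts at \(0\), or at \(\alpha(v)\) inside a pair \((u,v)\) with \(v\) internal. It becomes \(\beta(v')\) after a pair \((u',v')\), and unmatched tokens leave it unchanged.

We now keep only the following quantities and replace all the others by zero.

1. The values \(J(u,v)\) for which the spans of \(u\) and \(v\) differ by at most \(H\) in each coordinate.
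2. The terms of (3) with \(\alpha(v)-j\le L\), and those of the last sum in (4) with \(\beta(v)-j'\le L\).
3. In every matrix, the indices \(j\) with \(|j-\ell_x(p)|\le H\), where \(p\) is the attached position.
4. In \(M_u\), products over siblings, \(G_I\) and \(D_I\), with positions \(p\le p'\), the entries with \(|j'-j-\ell_x(p')+\ell_x(p)|\le w(p'-p)\).
5. In the argument and the value of \(\mathrm{Solve}(I,\cdot)\), the entries whose cell, in the grid of side \(g=3L\sigma_I\), contains a span of \(y\) or touches such a cell. This rule is applied only if \(g\le H\).

No regular trace is lost. Rules 1 and 3 follow by comparing a cut with \((0,0)\). Rule 2 compares two cuts with the same first coordinate. Rule 4 compares \((p,q(p))\) with \((p',q(p'))\).

For Rule 5, note that a trace uses the argument or the value only if it contains some pair \((u_i,v)\) with \(i\in I\). The positions just before the subtrees of \(u_i\) and \(v\) form a cut, and so do those just after them. Each attached position is separated from the corresponding end of the subtree of \(u_i\) by at most \(2\sigma_I\) tokens and \(\sigma_I\) leaves. By regularity, the entry is within \(\sigma_I+w(2\sigma_I)\le g\) of the span of \(v\) in each coordinate.

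Pruning only removes terms. Hence the output is the weight of a set of traces that contains every regular trace.

**(4) Running time**

We first count cells. Join the two blocks of length \(g\) that contain the endpoints of each span. Spans do not cross, so after loops and repeated edges are discarded, the resulting graph is outerplanar. Hence, for \(1\le g\le H\), a square of side \(O(H)\) meets only \(O(H/g)\) cells that contain a span.

Taking \(g=1\), such a square contains \(O(H)\) distinct spans, and a range tree lists them in time \(\tilde O(H)\). This implements Rules 1 and 5. It also shows that the argument and the value of a call have \(O(H\min\{H,g\})\) entries.

By Rule 4, each row and column of \(G_I\) and \(D_I\) has \(O(w(2\sigma_I))\) entries. Multiplication by one of them translates the support of a matrix and thickens it by at most \(w(2\sigma_I)\le\min\{H,g\}\). The intermediate products therefore obey the same size bound. So does \(B_{u_i}\) for \(I=\{i\}\), by Rules 1 and 2. Excluding subcalls, the matrix work in a call is

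\[
O\big(H\min\{H,g\}\,w(2\sigma_I)\big)=O\big(H\sqrt{Hg}\,L\sqrt{\sigma_I}\big)=O(L^3n^{3/4}\sigma_I).\tag{5}
\]

A product of two matrices governed by Rule 4, covering \(\sigma\ge1\) tokens, costs only \(O(Hw(\sigma)^2)=O(L^3n^{1/2}\sigma)\).

The sum of all the \(\sigma_i\) over all heavy paths is \(O(n\log n)\), because each vertex lies below \(O(\log n)\) tops of heavy paths. The recursions have depth \(O(\log n)\). The total matrix work is thus \(O(L^3n^{7/4}\log^2n)\).

Rule 1 leaves \(O(n\min\{kH,n\})\) values of \(J\). Each costs \(O(L+\log^2n)\), with the first sum of (4) computed as in Sect. 4.2. Together with Lemma 1, this proves the first bound.

For the second bound, divide the matrices in (5) into blocks of side \(w=\lceil w(2\sigma_I)\rceil\). There are \(O(H\min\{H,g\}/w^2)\) block products, each costing \(w^{\omega+o(1)}\). Since \(\min\{H,g\}\le H^{(\omega-2)/2}g^{(4-\omega)/2}\), the bound (5) becomes \(\tilde O(L^3n^{\omega/4+o(1)}\sigma_I)\). □

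### 4.4 Examples

**Corollary 1:** Fix a finite alphabet, divided into leaf labels and internal labels. Fix \(\gamma\) and \(\lambda\) such that \(e^{-\lambda\gamma}\) is strictly positive definite on \(\Sigma\), as it is for the unit cost. On trees that respect the division, the normalized Tai kernel can be computed within \(\varepsilon\) in time \(\tilde O(n^2)\). If unary chains have length \(O(n^{1/4})\), the time is \(\tilde O(n^{7/4})\).

**Proof.** Here \(\chi\) is a function of the label. For small \(\theta\), the matrix \(A=\kappa-\theta\chi\chi^{\mathsf T}\) is strictly positive definite. Take the columns of \(A^{1/2}\) as the vectors \(\zeta\), and put \(\Pi=A^{1/2}\operatorname{diag}(\chi)A^{-1/2}\). These depend continuously on \(\theta\) at \(0\), and \(\kappa\ge1\). Hence Definition 4 holds for some \(\theta>0\) independent of the trees. □

For arbitrary trees, we can supply the leaves ourselves. Let \(x^\star\) be obtained by giving every vertex of \(x\) a new first child and a new last child, both labeled \(\star\). Put \(\kappa(\star,\star)=\theta\) and \(\kappa(\star,a)=0\) for \(a\in\Sigma\). The *padded Tai kernel* is

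\[
K_\theta(x,y)=\phi(x)\phi(y)Z(x^\star,y^\star).
\]

**Corollary 2:** Let \(e^{-\lambda\gamma}\) be positive definite on \(\Sigma\), and let \(0<\theta\le1\). Then \(K_\theta\) is positive definite, and

\[
K(x,y)\le K_\theta(x,y)\le e^{2\sqrt\theta\,(|x|+|y|)}K(x,y).
\]

For all trees, its normalization can be computed within \(\varepsilon\) in time \(\tilde O(\theta^{-3}n^{7/4})\), uniformly in \(\Sigma\), \(\gamma\) and \(\lambda\).

**Proof.** The extended \(\kappa\) is positive definite, and hence so is \(K_\theta\). A trace of nonzero weight is determined by a trace from \(x\) to \(y\) and two sets of new leaves of equal size. The upper bound follows from

\[
\sum_i\binom{2|x|}i\binom{2|y|}i\theta^i\le(1+\sqrt\theta)^{2|x|+2|y|},
\]

and the empty sets give the lower bound. Definition 4 holds with \(\zeta_\star=0\) and \(\Pi=0\), and the padded trees have \(k=1\). □

Thus \(-\lambda^{-1}\log K_\theta\) converges to Tai distance as \(\lambda\to\infty\). Its error has the same order \(O(n/\lambda)\) as in [1], and the additional part is at most \(4\sqrt\theta\,n/\lambda\). It is nevertheless a different kernel, and we do not claim that its normalized values approximate those of \(K\).

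### 4.5 Optimality of the Exponent 3/2

**Theorem 4:** Consider computing \(\hat K\) within \(n^{-3}\) under (P), where both trees are paths. If \(\gamma\) is given by an oracle, every bounded-error randomized algorithm needs \(\Omega(n^{3/2})\) queries. Under SETH, time \(O(n^{3/2-\delta})\) is impossible for any \(\delta>0\), even if \(\gamma\) is computable in polylogarithmic time from labels of polylogarithmic length.

**Proof.** On paths, the three classes of traces coincide. Take two paths of \(n\) vertices with \(2n\) distinct labels, and let \(\lambda=1/n\). Insertions and deletions cost \(1\). Substitutions between distinct labels cost \(2\), except that the pairs \((x_i,y_j)\) in a set \(\Gamma\) cost \(2-1/n\). This is a metric. The matrix \(\kappa-1\) is diagonally dominant, so (P) holds.

The values \(Z(x,x)=Z(y,y)\le e^2\binom{2n}n\) do not depend on \(\Gamma\). Suppose that \(\Gamma\) contains a pair with \(n/3<i,j\le2n/3\) and \(|i-j|\le\sqrt n\). By Stirling's formula, \(Z(x,y)\) then exceeds its value for \(\Gamma=\emptyset\) by at least

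\[
n^{-2}\binom{i+j-2}{i-1}\binom{2n-i-j}{n-i}=\Omega(n^{-5/2})\binom{2n}n .
\]

For large \(n\), the algorithm must therefore detect a single pair hidden among \(\Theta(n^{3/2})\) candidates. This proves the first claim.

Under SETH, detecting an orthogonal pair between two sets of \(m\) Boolean vectors of dimension \(\log^2m\) requires time \(m^{2-o(1)}\) ([15]). We may assume that \(m\) is a cube. Divide each set into blocks of size \(m^{2/3}\), and list all the pairs of blocks. Write their first members along the middle third of \(x\), and their second members along that of \(y\), so that \(n=3m^{4/3}\). Each label records its tree, its position and its vector, if it has one.

Let \(\Gamma\) consist of the orthogonal pairs. If it is nonempty, it contains a pair with \(|i-j|<m^{2/3}\le\sqrt n\). Comparing the outputs for \(\Gamma\) and for \(\emptyset\) would then solve the problem in time \(\tilde O(m^{4/3}+m^{2-4\delta/3})\). □

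Normalization is essential to our upper bounds. With \(\lambda=2n^2\) in the same construction, a single pair of \(\Gamma\) at any place more than doubles \(Z(x,y)\). Approximating the unnormalized kernel to a small relative error therefore needs \(\Omega(n^2)\) queries.

## 5. Conclusions

We have proved a separation theorem for kernels that sum over tree patterns, and have derived strongly subquadratic algorithms for normalized alignment kernels from it. For Lu and the constrained distances with general costs, the exponent at error \(n^{-3}\) is exactly \(3/2\). For Tai distance, the exponent drops from \(3\) to \(7/4\) under the conditions of Corollary 1, and on all trees for the padded kernel.

We have not obtained a subquadratic bound for the unmodified Tai kernel on arbitrary trees, and we do not know whether \(7/4\) is optimal without fast matrix multiplication. The lower bound uses a growing alphabet and a small error, so faster algorithms may exist when either is fixed. Our constants are not optimized, and we report no experiments.
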